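# The Leading Constant for Nonadaptive Group Tests that Estimate the Number of Defectives with Small Failure Probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

An unknown number $d$ of $n$ elements are defective. From one stage of randomized group tests we want an estimate that falls below $d$ with probability at most $\epsilon$, and otherwise exceeds $d$ by an expected factor of at most $c>1$. It is known that $\Theta(\log n)$ tests are needed. We determine the leading constant for arbitrary pools and every fixed $c$, when first $n\to\infty$ and then $\epsilon\to0$. The optimal test number is $(\gamma(c)+o(1))\ln(1/\epsilon)\ln n$, where $\gamma(c)$ is given by a variational formula, and independent random pools attain it. Moreover,

$$\frac{704}{729\,K(c)}\le\gamma(c)<\frac1{K(c)},\qquad K(c)=c-1-\sum_{j\ge1}\frac1j\ln\frac{c(j+1)}{cj+1}.$$

The equidistant strategies conjectured to be optimal by Damaschke and Sheikh Muhammad have the constant $1/K(c)$. In this limit their conjecture therefore fails for every $c$, but by less than 3.6 percent. If instead the estimate may exceed $cd$ with a fixed probability $\delta$, the optimal constant in the same limit is exactly $(1-\delta)/K(c)$.

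**Keywords:** group testing, nonadaptive strategy, competitive ratio, randomization, relative entropy, lower bound

## 1 Introduction

Among $n$ elements, some $d\ge1$ are *defective*. A *group test* is applied to a subset, called a *pool*. The pool is *positive* if it contains a defective, and *negative* otherwise. A *nonadaptive* strategy chooses all pools before it sees any result. Efficient methods for finding the defectives in few stages need a good upper bound on $d$. This led Damaschke and Sheikh Muhammad [8, 9] to the following problem.

**BDNNGT (Bounding the Defective Number by Nonadaptive Group Tests):** Given are $n$, a failure probability $\epsilon>0$, and a competitive ratio $c>1$. A randomized nonadaptive strategy must output a number $d'\ge0$ such that, for every nonempty set of defectives,

- $\Pr[d'<d]\le\epsilon$, and
- $\mathbf E[d'/d\mid d'\ge d]\le c$.

Let $L(n,c,\epsilon)$ be the smallest number of pools for which this is possible.

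We call pools *independent* if each pool takes each element with a probability assigned to that pool, and all these choices are independent. For fixed $c$ and $\epsilon$, the main theorem of [9] says that $\Omega(\ln n/\ln c)$ independent pools are needed. That paper leaves several questions open. Does the bound hold for arbitrary pools? How does the constant factor grow as $\epsilon\to0$? Is there an analytical expression for the tradeoff between the parameters? It also conjectures that independent pools with equidistant sizes on a logarithmic axis give the best constant factor among all randomized strategies.

The first question has been answered. For constant-factor estimates from arbitrary pools, Ron and Tsur [12] and Bshouty [3] proved lower bounds of order $\log n/\log\log n$, later improved in [4]. Bshouty, Cheung, Harcos, Hatami and Ostuni [6] then obtained the tight order $\Omega(\log n/\log c)$ for estimates within a factor $c=1+\Omega(1)$ and success probability $2/3$. It is also known that $O(\log(1/\epsilon)\log n)$ tests give a constant-factor estimate with failure probability $\epsilon$ [3]. These results do not determine the constant factors.

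We determine them for small failure probabilities. Write $\Lambda=\ln(1/\epsilon)$. A test number $L$, depending on $n$ and $\epsilon$, has *rate* $\gamma$ if both the lower and the upper limit of $L/(\Lambda\ln n)$ for $n\to\infty$ tend to $\gamma$ as $\epsilon\to0$. With $K$ as in the abstract, we prove the following for every fixed $c>1$.

- $L(n,c,\epsilon)$ has the rate $\gamma(c)$ defined in (3) below. It is attained by independent pools, so no other way of forming pools improves the rate (Theorem 10).
- We have $704/729\le\gamma(c)K(c)<1$, whereas the best rate of equidistant strategies is $1/K(c)$ (Proposition 12, Theorems 13 and 15). For example, $K(2)\approx0.448$ and $2.15<\gamma(2)<2.24$.
- If the condition on the expected ratio is replaced with $\Pr[d'>cd]\le\delta$ for a fixed $\delta\in(0,1)$, the optimal rate is $(1-\delta)/K(c)$ (Theorem 11).

We also give explicit lower bounds for fixed $\epsilon$ (Theorem 6). These are not claimed to be sharp. In particular, for fixed $\epsilon$ and very large $c$ the order $\ln n/\ln c$ is the better bound.

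The main difficulty is that overlapping pools give dependent results, and relative entropy is not subadditive for dependent observations in general. We prove that it is subadditive for group tests, when a smaller defective density is compared with a larger one. An expected competitive ratio requires more than this, namely control of the likelihood ratio with high probability. We get it by disclosing the status of the few elements that lie in many pools.

Several ideas come from earlier work. The logarithmic coordinates, the random shift, and the integration of the contribution of one test over all scales are from [9]. Bshouty [5] sums entropies over all scales for a related search problem. Bounding relative entropy by the cost of steering a random process is a known method; see [10] for Brownian motion and [7, 13] for Poisson processes. Our contribution there is a steering rule for overlapping pools. The value $K''(1)=\pi^2/6$ is the Fisher information constant found by Pettie and Wang [11] for probabilistic counting.

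Section 2 fixes notation and defines $\gamma(c)$. Section 3 treats two hypotheses and arbitrary pools. Section 4 proves the lower bounds, and Section 5 the matching upper bounds. Section 6 deals with equidistant strategies, and Section 7 lists open questions.

## 2 Preliminaries

Besides BDNNGT we consider its *tail version*, which demands $\Pr[d'<d]\le\epsilon$ and $\Pr[d'>cd]\le\delta$. Its optimal test number is $L(n,c,\epsilon,\delta)$. The *seed* of a strategy comprises all its random choices. Given the seed, the pools are fixed and the output is a function of the result string.

An independent pool with *query point* $t\in\mathbb R$ takes every element with probability $1-\exp(-e^{-t})$. It is negative with probability $\exp(-de^{-t})$. The results of independent pools are independent.

We write $\mathrm{KL}$ for relative entropy, and $\mathrm{kl}(p,q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$. For $u>0$ and $r\ge1$ define

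$$\kappa=\frac{1-e^{-ru}}{1-e^{-u}},\qquad k(u,r)=\mathrm{kl}(e^{-u},e^{-ru})=(r-1)ue^{-u}-(1-e^{-u})\ln\kappa .$$

Let $k(0,r)=0$ and $K(r)=\int_0^\infty k(u,r)\,du/u$.

**Lemma 1** *For $u>0$ and $r\ge1$:*

*(a) $0\le k(u,r)\le(r-1)ue^{-u}$ and $|\partial_uk|\le2r(1+u)e^{-u}\le2r$.*

*(b) $k$ is convex and strictly increasing in $r$. For $\theta\ge1$,*
$$\theta k(u,r)\le k(u,1+\theta(r-1))\le\theta^2k(u,r).$$

*(c) $K$ is given by the series in the abstract. We have $K(r)\sim\frac{\pi^2}{12}(r-1)^2$ for $r\to1$, and $K(r)\sim r$ for $r\to\infty$.*

**Proof.** We have $1\le\kappa\le r$, and $\partial_u\ln\kappa=\frac r{e^{ru}-1}-\frac1{e^u-1}$ lies between $-\frac1{e^u-1}$ and $0$. Hence $|\partial_uk|\le e^{-u}((r-1)(1+u)+\ln r+1)$, and (a) follows. Next,

$$\partial_rk=ue^{-u}-\frac{u(1-e^{-u})}{e^{ru}-1}=u\Big(e^{-u}-\sum_{j\ge1}\big(e^{-jru}-e^{-(jr+1)u}\big)\Big).\tag{1}$$

This derivative vanishes at $r=1$ and is strictly increasing and concave in $r$. So multiplying $r-1$ by $\theta$ multiplies it by a factor in $[1,\theta]$. Integration gives (b). Finally, (1) yields $K'(r)=1-\sum_{j\ge1}(\frac1{jr}-\frac1{jr+1})$. This gives the series, as well as $K'(1)=0$, $K''(1)=\pi^2/6$ and $K'(r)\to1$ for $r\to\infty$. $\diamond$

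A *layout* is a nonzero, locally finite, periodic measure $\nu$ on $\mathbb R$. It will describe the placement of the query points, per unit of $\Lambda$. Its *density* $\rho(\nu)$ is the mass of a period divided by the length of the period. Put

$$F_\nu(y,r)=\int k(e^{y-t},r)\,\nu(dt).$$

By Lemma 1, the equation $F_\nu(y,r)=1$ has a unique solution $r=R_\nu(y)>1$, and $R_\nu$ is continuous and periodic. Let $\bar R(\nu)$ be its mean over a period. Lemma 1(b) gives, for $\theta\ge1$,

$$(R_\nu-1)/\theta\le R_{\theta\nu}-1\le(R_\nu-1)/\sqrt\theta.\tag{2}$$

We define

$$\gamma(c)=\inf\{\rho(\nu):\ \nu\text{ is a layout with }\bar R(\nu)\le c\}.\tag{3}$$

The uniform layout of density $1/K(c)$ has $R_\nu=c$ everywhere, so $\gamma(c)\le1/K(c)$. For $c<c'$, (2) gives $\gamma(c')\le\gamma(c)\le(\frac{c'-1}{c-1})^2\gamma(c')$. Hence $\gamma$ is continuous.

## 3 Distinguishing Two Hypotheses with Overlapping Pools

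In this section the pools are fixed and the defectives are random. Every element receives *hits* from its own Poisson process of intensity $1/n$. Under *hypothesis $x$*, the defectives are the elements hit during $[0,x]$. A pool $A$ of *weight* $\mu(A)=|A|/n$ is then negative with probability $e^{-x\mu(A)}$. Let $P_x$ be the distribution of the result string. We compare $P_x$ with $P_{rx}$, where $r>1$.

For a function $\varphi(z,\tau)$ of an element and a time, write $\int\varphi=\frac1n\sum_z\int_0^x\varphi(z,\tau)\,d\tau$. Sums and products over hits refer to the hits $(z,\tau)$ with $\tau\le x$. We use two standard facts on point processes; see [2]. Let $\varphi$ be bounded and predictable, which informally means that $\varphi(z,\tau)$ depends only on the hits before $\tau$.

- **(F1)** $\sum_{\rm hits}\varphi-\int\varphi$ has mean $0$ and second moment $\mathbf E\int\varphi^2$.
- **(F2)** If $\varphi\ge-1$, then $e^{-\int\varphi}\prod_{\rm hits}(1+\varphi)$ has mean $1$.

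We will imitate hypothesis $rx$ within time $x$, by letting the clocks of the elements run faster. Running at speed $1+v$ has the cost $\psi(v)=v-\ln(1+v)$. For $v\ge0$ this function is increasing, and $\frac12\ln^2(1+v)\le\psi(v)\le v$.

First consider one pool $A$ of weight $a>0$. Let $u=ax$, and let $T_A$ be the time of the first hit in $A$. Define $\sigma$ on $[0,x]$ by

$$1-e^{-a\sigma(\tau)}=\kappa\,(1-e^{-a\tau}),$$

and put

$$v_A=\sigma'-1,\qquad W_A=a\int_0^{\min(T_A,x)}\psi(v_A(\tau))\,d\tau .$$

For an empty pool let $W_A=0$. Note that $W_A$ depends only on the hits in $A$ during $[0,x]$.

**Lemma 2** *We have $v_A\ge0$ and $\int_0^xv_A(\tau)\,d\tau=(r-1)x$. Furthermore, $0\le W_A\le(r-1)u$ and $\mathbf EW_A=k(u,r)$.*

**Proof.** The definition gives $\sigma(0)=0$, $\sigma(x)=rx$, $\sigma(\tau)\ge\tau$, and $\sigma'(\tau)=\kappa e^{a(\sigma(\tau)-\tau)}$. This proves everything except the mean. Let $T=\min(T_A,x)$. By (F1),

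$$\mathbf EW_A=\mathbf E\big[a(\sigma(T)-T)-\mathbf 1_{T_A\le x}\ln\sigma'(T)\big].$$

The bracket equals $-\ln\kappa$ if $T_A\le x$, and $(r-1)u$ otherwise. $\diamond$

When pools overlap, they ask for different speeds of the same clock. We let every element follow the largest request among its pools that have not yet been hit, until it has gained the extra time $(r-1)x$.

**Lemma 3** *For any pools $A_1,\dots,A_L$ there are random variables $Z$ and $X$, determined by the hits during $[0,x]$, with the following properties.*

*(a) $e^{-Z}$ is the density of a probability measure $Q$ under which the result string at time $x$ has distribution $P_{rx}$.*

*(b) $Z\le\sum_iW_{A_i}+X$, where $\mathbf EX=0$ and $\mathbf EX^2\le2\sum_i\mathbf EW_{A_i}$.*

**Proof.** Let $\bar v(z,\tau)$ be the maximum of $v_{A_i}(\tau)$ over all $i$ with $z\in A_i$ and $T_{A_i}\ge\tau$, or $0$ if there is no such $i$. Let $v(z,\tau)=\bar v(z,\tau)$ as long as $\int_0^\tau\bar v(z,s)\,ds<(r-1)x$, and $v(z,\tau)=0$ afterwards. Then $v$ is bounded and predictable. If $z$ belongs to a pool that is not hit during $[0,x]$, Lemma 2 gives

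$$\int_0^xv(z,\tau)\,d\tau=(r-1)x.\tag{4}$$

Put $Z=\int v-\sum_{\rm hits}\ln(1+v)$. By (F2), $e^{-Z}$ is a probability density.

Let $U$ be the union of any subfamily of the pools, and let $N_U$ be the event that $U$ is not hit during $[0,x]$. Apply (F2) with $\varphi=-1$ on $U$ and $\varphi=v$ outside $U$. On $N_U$, equation (4) holds for all $z\in U$. Therefore

$$1=\mathbf E\big[\mathbf 1_{N_U}\,e^{x\mu(U)}e^{(r-1)x\mu(U)}e^{-Z}\big]=e^{rx\mu(U)}Q(N_U).$$

So every subfamily is entirely negative with the same probability under $Q$ as under hypothesis $rx$. Inclusion-exclusion gives (a).

For (b), write $Z=\int\psi(v)+X$ with $X=\int\ln(1+v)-\sum_{\rm hits}\ln(1+v)$. Every nonzero value $v(z,\tau)$ equals $v_{A_i}(\tau)$ for some $i$ with $z\in A_i$ and $T_{A_i}\ge\tau$. Hence $\int\psi(v)\le\sum_iW_{A_i}$. By (F1), $\mathbf EX=0$ and $\mathbf EX^2=\mathbf E\int\ln^2(1+v)\le2\,\mathbf E\int\psi(v)$. $\diamond$

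The data processing inequality gives $\mathrm{KL}(P_x\|P_{rx})\le\mathbf EZ$. Thus we have:

**Corollary 4** *For arbitrary pools, $x>0$ and $r>1$,*
$$\mathrm{KL}(P_x\|P_{rx})\le\sum_ik(x\mu(A_i),r).\qquad\diamond$$

For disjoint pools this holds with equality.

## 4 The Lower Bounds

We use the coordinate $y=\ln x$. Let $I_n=[\ln\ln n,\ \ln n-\ln\ln n]$. Its length is $\ell=(1-o(1))\ln n$. For a strategy with output $d'$, put $x'=d'/(1-\eta_n)$, where $\eta_n=(\ln n)^{-1/3}$. The symbols $\Pr_x$ and $\mathbf E_x$ refer to a random seed together with hypothesis $x$.

**Lemma 5** *Fix $B>1$. For $n\to\infty$, uniformly in $\ln n\le x\le Bn/\ln n$:*

*(a) A strategy for either problem satisfies $\Pr_x[x'<x]\le\epsilon+o(1)$.*

*(b) A strategy for BDNNGT satisfies $\mathbf E_x\min(x'/x,B)\le c+o(1)$.*

*(c) A strategy for the tail version satisfies $\Pr_x[x'\ge rx]\le\delta+o(1)$ for every fixed $r>c$.*

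**Proof.** The number $d$ of defectives is binomial, with mean $x(1-O(1/\ln n))$ and variance at most $x$. By Chebyshev's inequality, $|d-x|\le\eta_nx$ with probability $1-o(1)$. In that case $d'/d\le x'/x\le(1+o(1))d'/d$. Now apply the guarantees for each fixed defective set. For (b), note that they imply $\mathbf E[d'/d]\le c$. $\diamond$

Corollary 4 already gives bounds for fixed $\epsilon$.

**Theorem 6** *For $c>1$ and $\epsilon,\delta>0$ with $\epsilon+\delta<1$,*
$$\liminf_{n\to\infty}\frac{L(n,c,\epsilon,\delta)}{\ln n}\ge\frac{\mathrm{kl}(1-\delta,\epsilon)}{K(c)}.$$
*For $c>1$ and $0<\epsilon<1/4$,*
$$\liminf_{n\to\infty}\frac{L(n,c,\epsilon)}{\ln n}\ge\frac{\ln(1/(4\epsilon))}{8K(c)}.$$

**Proof.** Fix $r>c$ and let $y\in I_n$. The event $x'<rx$ has probability at least $1-\delta-o(1)$ under hypothesis $x$, and at most $\epsilon+o(1)$ under hypothesis $rx$. The seed has the same distribution under both. By data processing and Corollary 4,

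$$\mathrm{kl}(1-\delta,\epsilon)-o(1)\le\mathbf E_{\rm seed}\sum_{i=1}^Lk(e^y\mu(A_i),r).$$

The integral of the right side over $y\in I_n$ is at most $LK(r)$. Let $n\to\infty$ and then $r\to c$.

By Markov's inequality for $d'/d-1$, conditional on $d'\ge d$, a strategy for BDNNGT solves the tail version with ratio $2c-1$ and $\delta=1/2$. Now use $\mathrm{kl}(1/2,\epsilon)\ge\frac12\ln\frac1{4\epsilon}$ and $K(2c-1)\le4K(c)$. $\diamond$

Markov's inequality loses a constant factor here. To avoid the loss, we assign to each pool an *effective weight* $b_i$ that is the same for all hypotheses. If there are many pools per unit length, then on most scales they are no more powerful than independent tests with these weights.

**Lemma 7** *For every $B>1$ and integer $M\ge2$ there is a constant $C$ with the following property. For any $n$ and any pools $A_1,\dots,A_L$ there are numbers $b_1,\dots,b_L\ge0$ and measurable functions $\Delta_r\ge0$, for $1<r\le B$, such that, with $F(y,r)=\sum_ik(b_ie^y,r)$:*

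*(a) For every $x=e^y$, every $w>0$ and every set $E$ of result strings,*
$$P_x(E)\le e^{F(y,r)+w}P_{rx}(E)+\Delta_r(y)/w.$$

*(b) For every bounded interval $I$,*
$$\int_I\Delta_r(y)\,dy\le5BL/M+C\sqrt{L|I|}.$$

**Proof.** We may assume $a_i=\mu(A_i)>0$ for all $i$. Let $N=M^{2M^2+1}$. For an element $z$, let $h(z)$ be the $N$th smallest weight among the pools containing $z$, counted with multiplicity. If there are fewer than $N$ such pools, let $h(z)=\infty$.

For $S\in\{M^2,M^4,\dots,M^{2M^2}\}$, let $\theta_i$ be the fraction of elements $z\in A_i$ with $Sa_i/M<h(z)\le SMa_i$. For each $i$, these ranges are disjoint for the $M^2$ values of $S$. Hence we can fix $S$ such that $\sum_i\theta_i\le L/M^2$. Define

$$b_i=\mu\{z\in A_i:h(z)>Sa_i/M\}.$$

Now consider one hypothesis $x=e^y$. Let $H=\{z:h(z)\le S/x\}$, and call pool $i$ *active* if $1/M\le a_ix\le M$. Form a new family consisting of

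- the sets $A_i\setminus H$ for all active $i$,
- the inactive pools, unchanged, and
- the singletons $\{z\}$ for all $z\in H$.

Its results determine the original results. Apply Lemma 3 to the new family. Let $W_1$ be the sum of the variables $W_A$ over the first group, and $W_2$ their sum over the other two groups. Abbreviating $F=F(y,r)$, we get $\mathbf E(Z-F)_+\le\Delta_r(y)$, where

$$\Delta_r(y)=(\mathbf EW_1-F)_++\mathbf EW_2+\sqrt{\operatorname{Var}W_1}+\sqrt{2\,\mathbf E(W_1+W_2)}.$$

The event that the result string is in $E$ and $Z\le F+w$ has probability at most $e^{F+w}P_{rx}(E)$, by Lemma 3(a). The event $Z>F+w$ has probability at most $\Delta_r(y)/w$. This proves (a).

For (b) we bound the four terms. Note that the integral of $a_ix\,dy$ over the range where pool $i$ is active is at most $M$.

*First term.* For active $i$ we have $Sa_i/M\le S/x\le SMa_i$, hence $|\mu(A_i\setminus H)-b_i|\le\theta_ia_i$. By Lemmas 1(a) and 2, the first term is at most $2B\sum_{i\text{ active}}\theta_ia_ix$. Its integral is at most $2BL/M$.

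*Second term.* By Lemma 1(a), the range where a pool is inactive contributes at most $B(1/M+e^{-M})\le2B/M$ to the integral, for each pool. The singletons contribute at most $Bx\mu(H)$ to $\mathbf EW_2$. Every element of $H$ lies in at least $N$ pools with $a_ix\le S$, so

$$x\mu(H)\le\frac1N\sum_{i:\,a_ix\le S}a_ix.$$

The right side has integral $LS/N\le L/M$. Altogether the integral of $\mathbf EW_2$ is at most $3BL/M$.

*Third term.* Let $m_z$ be the number of sets of the first group that contain $z$. Active pools have weight at most $S/x$, so $m_z<N$. We use the Efron–Stein inequality [1]: the variance of a function of independent variables is at most half the sum of the expected squared changes caused by resampling one variable. Resampling the hits of $z$ changes $W_1$ with probability at most $2x/n$, and by at most $BMm_z$. Hence

$$\operatorname{Var}W_1\le\frac xnB^2M^2\sum_zm_z^2\le B^2M^2N\sum_{i\text{ active}}a_ix.$$

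The integral of this bound is at most $B^2M^3NL$.

*Fourth term.* The integral of $\mathbf E(W_1+W_2)$ is at most $BML+3BL/M$.

By the Cauchy–Schwarz inequality, the last two terms contribute at most $C\sqrt{L|I|}$ on $I$. $\diamond$

**Theorem 8** *For every $c>1$,*
$$\liminf_{\epsilon\to0}\ \liminf_{n\to\infty}\frac{L(n,c,\epsilon)}{\Lambda\ln n}\ge\gamma(c).$$

**Proof.** Otherwise there is a positive $G<\gamma(c)$ such that, for arbitrarily small $\epsilon$ and infinitely many $n$, some strategy uses $L\le G\Lambda\ell$ pools. By continuity of $\gamma$ we can fix $\alpha\in(0,1/2)$, $B>1$ and $c'>c$ with

$$\frac G{1-2\alpha}+\frac1{K(B)}<\gamma(c').\tag{5}$$

Apply Lemma 7 to the pools of each seed, with $M$ to be chosen. Let $R_0(y)$ be the largest $r\in[1,B]$ with $F(y,r)\le(1-2\alpha)\Lambda$. For $1<r\le R_0(y)$, Lemma 7(a) with $w=\alpha\Lambda$ gives, for this seed,

$$P_x[x'<rx]\le e^{(1-\alpha)\Lambda}P_{rx}[x'<rx]+\frac{\Delta_r(y)}{\alpha\Lambda}.$$

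Now choose the seed at random, choose $y$ uniformly in $I_n$, and draw the defectives under hypothesis $x=e^y$. For large $n$, Lemma 5(a) gives $\Pr_{rx}[x'<rx]\le2\epsilon$. Together with Lemma 7(b), for every $r\in(1,B]$ we obtain

$$\Pr[x'/x<r\le R_0(y)]\le\beta:=2\epsilon^\alpha+\frac{5BG}{\alpha M}+\frac{C\sqrt G}{\alpha\sqrt\Lambda}.$$

For $0<r\le1$ the same bound follows from Lemma 5(a) alone. Integrating over $r\in(0,B]$ and using Lemma 5(b) yields

$$\mathbf ER_0(y)\le\mathbf E\min(x'/x,B)+B\beta\le c+B\beta+o(1).$$

Choose first $M$ large, then $\epsilon$ small, and then $n$ large, so that the right side is at most $c'$. For some seed, the mean of $R_0$ over $I_n$ is then at most $c'$.

For this seed, place mass $1/((1-2\alpha)\Lambda)$ at $-\ln b_i$ for each $i$ with $b_i>0$. Repeat these masses with period $\ell$, and add the uniform layout of density $1/K(B)$. Call the resulting layout $\nu$. For $y\in I_n$ we have $F_\nu(y,R_0(y))\ge1$: the point masses ensure this if $R_0(y)<B$, and the uniform part does if $R_0(y)=B$. Hence $R_\nu\le R_0$ on $I_n$, and $\bar R(\nu)\le c'$. But $\rho(\nu)$ is at most the left side of (5), which contradicts the definition of $\gamma(c')$. $\diamond$

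The proof uses the competitive ratio only through $\mathbf E[d'/d]\le c$. So it also covers the variant with an unconditional expectation, which appears as Problem 1 in [9].

## 5 Matching Strategies with Independent Pools

To turn a layout into a strategy, we invert a sequence of likelihood ratio tests, as one does for confidence bounds.

**Lemma 9** *Fix a layout $\nu$ and $\eta>0$. For all sufficiently small $\epsilon$ and all $n$ there is a strategy with at most $(1+\eta)\rho(\nu)\Lambda\ln n+O(\Lambda)$ independent pools such that, for every $d\in\{1,\dots,n\}$,*
$$\Pr[d'<d]\le\epsilon\qquad\text{and}\qquad\mathbf E\big[(d'/d)\,\mathbf 1_{d'/d>e^\eta R^*}\big]\le\eta.$$
*Here $R^*$ is a random variable distributed as the value of $R_\nu$ at a uniform point of a period. The output depends only on a random shift of the query points and on the results.*

**Proof.** Translate $\nu$ by a uniformly random amount within one period, and condition on this shift. Write $\nu$ for the translated layout and $R=R_\nu$. All constants below depend only on the original layout and on $\eta$.

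Choose a multiset of query points such that every bounded interval $I$ contains $(1+\eta)\Lambda\nu(I)$ of them, up to an error of at most 1. This is done by rounding down a distribution function of $(1+\eta)\Lambda\nu$ and taking its jumps. By Lemma 1(a) there is a constant $w$ with

$$(1+\eta)\int_{|t-y|\le w}k(e^{y-t},R(y))\,\nu(dt)\ge1+\eta/2\quad\text{for all }y.$$

For $j=0,\dots,m$, where $m=\lceil(\ln n)/\eta\rceil$, put $y_j=j\eta$, $x_j=e^{y_j}$ and $x_j^+=R(y_j)x_j$. *Window $j$* consists of the query points within distance $w$ of $y_j$. We test one pool for each query point that lies in some window. This gives the stated number of pools.

For any real $x>0$, consider independent results that are negative with probabilities $\exp(-xe^{-t})$. Let $Z_j$ be the log-likelihood ratio of $x=x_j$ against $x=x_j^+$, computed from the results in window $j$. It is a sum of $O(\Lambda)$ independent terms of size $O(1)$, and it decreases when a result changes from negative to positive. By Lemma 1(a), $k(e^{y_j-t},R(y_j))$ has uniformly bounded variation in $t$. Thus the mean of $Z_j$ for $x=x_j$ is at least $(1+\eta/2)\Lambda-O(1)$.

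An index $j<m$ *passes* if $Z_j\ge\Lambda$, and index $m$ always passes. Using monotonicity in $x$, we get three bounds for $j<m$ and large $\Lambda$.

1. If $d\ge x_j^+$, then $j$ passes with probability at most $\epsilon$. Indeed, $e^{Z_j}$ has mean 1 for $x=x_j^+$.
2. If $d\le x_j$, then $j$ fails with probability at most $e^{-\beta\Lambda}$ for a constant $\beta>0$, by Hoeffding's inequality.
3. If $d\le x_j$, then $j$ fails with probability $O((\Lambda d/x_j)^2)$. Indeed, when all results are negative, $Z_j$ is maximal and hence at least $(1+\eta/2)\Lambda-O(1)$. So a failure needs at least two positive results in the window, and each has probability at most $e^wd/x_j$.

Let $J$ be the smallest index such that $J,\dots,m$ all pass. Output $d'=\min_{J\le j\le m}x_j^+$.

If $d'<d$, then the largest index $j$ with $x_j^+<d$ has passed. This index does not depend on the results, and it is less than $m$. So $\Pr[d'<d]\le\epsilon$ by the first bound.

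Let $j_0$ be the smallest index with $x_{j_0}\ge d$, and put $R^*=R(y_{j_0})$. The random shift gives $R^*$ the required distribution. If $J\le j_0$, then $d'/d\le e^\eta R^*$. Otherwise $J=j+1$ for a failing index $j\ge j_0$, and $d'=O(x_j)$. Combine the second and third bounds with exponents $1/4$ and $3/4$. The contribution of this case to $\mathbf E[d'/d]$ is then at most

$$O(1)\sum_{j\ge j_0}\frac{x_j}d\,e^{-\beta\Lambda/4}\Big(\frac{\Lambda d}{x_j}\Big)^{3/2}=O(\Lambda^{3/2}e^{-\beta\Lambda/4}).$$

For small $\epsilon$ this is at most $\eta$. $\diamond$

We can now state the main result.

**Theorem 10** *For every fixed $c>1$, the optimal test number $L(n,c,\epsilon)$ over all randomized nonadaptive strategies has rate $\gamma(c)$. This rate is attained by independent pools.*

**Proof.** The lower bound is Theorem 8. For the upper bound take $1<c_0<c$ and a layout with $\bar R(\nu)\le c_0$. The strategy of Lemma 9 has competitive ratio at most $(e^\eta c_0+\eta)/(1-\epsilon)$, which is at most $c$ for small $\eta$ and $\epsilon$. Let $\eta\to0$, $\rho(\nu)\to\gamma(c_0)$, and $c_0\to c$. $\diamond$

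For the tail version the optimum has a closed form.

**Theorem 11** *For fixed $c>1$ and $0<\delta<1$, the optimal test number $L(n,c,\epsilon,\delta)$ has rate $(1-\delta)/K(c)$.*

**Proof.** The lower bound follows from Theorem 6, since $\mathrm{kl}(1-\delta,\epsilon)=(1-\delta)\Lambda+O(1)$.

For the upper bound take $1<c_1<c_2<c$ and $0<\delta_0<\delta$. Let $\nu$ have period $p$, with density $1/K(c_1)$ on $[0,(1-\delta_0)p]$ and no mass on the rest of the period. Since $K(c_2)>K(c_1)$, we have $F_\nu(y,c_2)\ge1$ on that segment, except within a constant distance of its ends. Hence $\Pr[R^*>c_2]\le\delta_0+O(1/p)$. If $e^\eta c_2\le c$, Lemma 9 gives

$$\Pr[d'>cd]\le\delta_0+O(1/p)+\eta.$$

This is at most $\delta$ for large $p$ and small $\eta$. As $\rho(\nu)=(1-\delta_0)/K(c_1)$, it remains to let $\eta\to0$, $\delta_0\to\delta$ and $c_1\to c$. $\diamond$

## 6 Equidistant Pooling Designs for BDNNGT

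An *equidistant strategy* uses independent pools whose query points are consecutive terms of an arithmetic progression, including all its terms in $[0,\ln n]$. The spacing $1/\rho$ is deterministic, and the progression may be shifted at random. The output may be any randomized function of the query points and the results. This class contains the strategies of Section 6 of [9], which are conjectured there to be optimal.

**Proposition 12** *For fixed $c>1$, the smallest test number of an equidistant strategy for BDNNGT has rate $1/K(c)$.*

**Proof.** For the upper bound, use the uniform layout of density $1/K(c_0)$ in the proof of Theorem 10.

For the lower bound, suppose that $\rho\le G\Lambda$ for a fixed $G<1/K(c)$. Choose a rational $r>c$ and $\alpha>0$ with $GK(r)\le1-2\alpha$. Fix a positive integer $d$ such that $rd$ is an integer, and let $n\ge rd$. Let $Z$ be the log-likelihood ratio of the results for $d$ against $rd$ defectives.

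Given the shift and $d$ defectives, $Z$ is a sum of independent terms. With $u=de^{-t}$, the term of query point $t$ has mean $k(u,r)$ and variance at most $ue^{-u}((r-1)u+\ln r)^2$. Both are integrable functions of $t$ with bounded variation. So $Z$ has mean at most $\rho K(r)+O(1)$ and variance $O(\rho+1)$. By Chebyshev's inequality, with $d$ defectives,

$$\Pr[d'<rd]\le e^{(1-\alpha)\Lambda}\epsilon+\Pr[Z>(1-\alpha)\Lambda]\le\epsilon^\alpha+O(1/\Lambda).$$

For small $\epsilon$ this forces $\mathbf E[d'/d]>c$. Hence a valid strategy has $\rho>G\Lambda$, and it uses at least $\rho\ln n-1$ pools. $\diamond$

No strategy can be much better.

**Theorem 13** *For every $c>1$ we have $\gamma(c)K(c)\ge704/729$. Moreover, $\gamma(c)\sim12/(\pi^2(c-1)^2)$ for $c\to1$, and $\gamma(c)\sim1/c$ for $c\to\infty$.*

**Proof.** Let $\bar R(\nu)\le c$. Fix any $r>1$ and put $\theta=(R_\nu(y)-1)/(r-1)$. Lemma 1(b) gives $1\le\max(\theta,\theta^2)F_\nu(y,r)$. Thus

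$$F_\nu(y,r)\ge\min(\theta^{-1},\theta^{-2})\ge\frac{64}{27}-\frac{1024}{729}\,\theta.$$

The last inequality holds because this line is tangent to the convex function $\theta^{-1}$ at $27/32$, and to the convex function $\theta^{-2}$ at $9/8$. The mean of $F_\nu(y,r)$ over a period is $\rho(\nu)K(r)$. Therefore

$$\gamma(c)K(r)\ge\frac{64}{27}-\frac{1024}{729}\cdot\frac{c-1}{r-1}.$$

With $r=c$ we get the first claim. For $c\to1$ choose $(c-1)/(r-1)=9/8$, and for $c\to\infty$ choose $(c-1)/(r-1)=27/32$. By Lemma 1(c), the right side is then asymptotic to $K(r)/K(c)$. Together with $\gamma(c)\le1/K(c)$ this gives $\gamma(c)K(c)\to1$ in both cases. $\diamond$

Nevertheless, a suitable oscillation of the density always improves on the uniform layout. Its frequency comes from the following function, where $\mathrm i$ is the imaginary unit and $r\ge1$:

$$Y_r(\omega)=1-\sum_{j\ge1}\big((jr)^{-1-\mathrm i\omega}-(jr+1)^{-1-\mathrm i\omega}\big).$$

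The $j$th term has absolute value at most $\min(2/j,(1+|\omega|)/j^2)$. Hence $Y_r$ is continuous and $Y_r(\omega)=O(\ln(2+|\omega|))$.

**Lemma 14** *For every $c>1$ we have $\liminf_{\omega\to\infty}\operatorname{Re}Y_c(\omega)<0$.*

**Proof.** Let $\xi$ be a standard normal variable, and write $\langle f\rangle=\lim_{T\to\infty}\mathbf Ef(T\xi)$. For $q,\lambda>0$,

$$\mathbf E\big[q^{\mathrm iT\xi}\lambda^{-1-\mathrm iT\xi}\big]=\lambda^{-1}\exp\big(-T^2\ln^2(q/\lambda)/2\big).$$

The bound $(1+|\omega|)/j^2$ permits termwise integration. Dominated convergence then gives

$$\langle q^{\mathrm i\omega}Y_c(\omega)\rangle=\frac1q\big(\mathbf 1[q=jc+1\text{ for some }j\ge0]-\mathbf 1[q=jc\text{ for some }j\ge1]\big).\tag{6}$$

The function $\operatorname{Re}Y_c$ is even. If the lemma were false, every nonnegative trigonometric polynomial $\Phi$ would satisfy $\operatorname{Re}\langle\Phi Y_c\rangle\ge0$. We refute this with the classical device of Riesz products, taken over a finite set $\mathcal P$ of primes.

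*Irrational $c$.* Take

$$\Phi(\omega)=(1+\cos(\omega\ln c))\prod_{p\in\mathcal P}(1+\cos(\omega\ln p)).$$

Expanding gives terms $q^{\mathrm i\omega}$ with coefficients in $(0,1]$, where $q=c^sq_0$, $s\in\{-1,0,1\}$, and $q_0$ is rational. For each $s$ the numbers $q_0$ are distinct. Consider the equation $q=jc+1$. For $s=1$ it is impossible, and for $s=0$ it forces $j=0$. For $s=-1$ it needs $jc^2+c$ to be rational. This holds for at most one $j$, since otherwise $c^2$ and then $c$ would be rational. So the positive contributions from (6) sum to at most 2. The terms with $q=pc$ contribute $-\sum_{p\in\mathcal P}1/(4pc)$. The reciprocals of the primes have an infinite sum, so $\langle\Phi Y_c\rangle<0$ for a suitable $\mathcal P$.

*Rational $c=a/b$ in lowest terms.* Here $a\ge2$. Use only primes $p\equiv1\pmod a$ that do not divide $b$, and take

$$\Phi(\omega)=\prod_{p\in\mathcal P}(1-\sin(\omega\ln p))=\prod_{p\in\mathcal P}\Big(1+\frac{\mathrm i}2p^{\mathrm i\omega}-\frac{\mathrm i}2p^{-\mathrm i\omega}\Big).$$

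A term $q^{\mathrm i\omega}$ contributes in (6) only if $bq$ is an integer. Then $q$ is a product of distinct primes from $\mathcal P$, so $q\equiv1\pmod a$. Every such $q$ has the form $jc+1$, and none has the form $jc$. Hence

$$\langle\Phi Y_c\rangle=\prod_{p\in\mathcal P}\Big(1+\frac{\mathrm i}{2p}\Big).$$

By Dirichlet's theorem, the reciprocals of the admissible primes have an infinite sum. Each factor has argument $\arctan(1/(2p))<\pi/2$. So we can choose $\mathcal P$ such that the arguments sum to a number in $(\pi/2,3\pi/2)$, and the real part is negative. $\diamond$

**Theorem 15** *For every $c>1$ we have $\gamma(c)<1/K(c)$. Consequently, if $\epsilon$ is small enough in terms of $c$, and $n$ is large enough in terms of both, no equidistant strategy for BDNNGT is optimal.*

**Proof.** For $\omega>0$ and $0<\eta<1$, consider the layout $\nu(dt)=(1+\eta\cos\omega t)\,dt/K(c)$. Its density is $1/K(c)$. Put

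$$m(r)=\int_0^\infty k(u,r)u^{\mathrm i\omega-1}\,du,\qquad f(y,r)=\operatorname{Re}\big(e^{-\mathrm i\omega y}m(r)\big).$$

Then $R_\nu(y)$ is the solution $r$ of $K(r)+\eta f(y,r)=K(c)$. By (1), $m'(r)=\Gamma(1+\mathrm i\omega)Y_r(\omega)$. In particular, $K$ and $m$ are smooth near $c$. For fixed $\omega$, the implicit function theorem gives, uniformly in $y$,

$$R_\nu(y)=c-\eta\frac f{K'}+\eta^2\Big(\frac{f\,\partial_rf}{K'^2}-\frac{K''f^2}{2K'^3}\Big)+O(\eta^3),$$

where all functions are evaluated at $r=c$. We average over $y$ and use $K'>0$ and $K''\ge0$:

$$\bar R(\nu)\le c+\eta^2\,\frac{\operatorname{Re}\big(m'(c)\overline{m(c)}\big)}{2K'(c)^2}+O(\eta^3).\tag{7}$$

As a function of $r$, the $j$th term in the series for $Y_r(\omega)$ has the antiderivative

$$-\frac{(jr)^{-\mathrm i\omega}-(jr+1)^{-\mathrm i\omega}}{\mathrm i\omega j}.$$

Its absolute value is at most $\min(2/(\omega j),1/j^2)$. Since $m(1)=0$, it follows that $m(c)=\Gamma(1+\mathrm i\omega)\,(c-1+O(\ln\omega/\omega))$ for $\omega\to\infty$. Thus

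$$\operatorname{Re}\big(m'(c)\overline{m(c)}\big)=|\Gamma(1+\mathrm i\omega)|^2\Big((c-1)\operatorname{Re}Y_c(\omega)+O(\ln^2\omega/\omega)\Big).$$

By Lemma 14 we can fix $\omega$ such that this is negative. Then (7) gives $\bar R(\nu)<c$ for small $\eta$. By (2), we still have $\bar R(\nu/\theta)\le c$ for some $\theta>1$. Hence $\gamma(c)<1/K(c)$. The last assertion follows from Theorem 10 and Proposition 12. $\diamond$

The factor $|\Gamma(1+\mathrm i\omega)|^2$ decreases exponentially in $\omega$, so the saving exhibited by this proof is tiny. For practical purposes the more relevant statement is Theorem 13: the rate of equidistant strategies exceeds the optimum by a factor of at most $729/704<1.036$.

## 7 Conclusions and Open Questions

For fixed $c$, in the limit $n\to\infty$ followed by $\epsilon\to0$, we have characterized the optimal constant for BDNNGT among all randomized nonadaptive strategies. The conjecture of [9] contains two assertions, and in this limit they have different answers. Independent pools are optimal. Equidistant query points are close to optimal, but never exactly so.

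We have no closed form for $\gamma(c)$ itself, and we expect that the factor $704/729$ can be moved closer to 1. It also remains open whether independent pools are optimal for a fixed $\epsilon$, where the error terms of Lemma 7 do not vanish. Finally, Theorem 11 keeps $\delta$ fixed. If $\delta=\epsilon\to0$, one would like an analogue of Corollary 4 for Rényi divergences of order less than 1.

## References

[1] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*, Oxford University Press (2013)

[2] P. Brémaud. *Point Processes and Queues: Martingale Dynamics*, Springer (1981)

[3] N.H. Bshouty. Lower bound for non-adaptive estimation of the number of defective items, *ISAAC 2019*, *LIPIcs* 149, 2:1–2:9

[4] N.H. Bshouty. Improved lower bound for estimating the number of defective items, arXiv:2308.07721 (2023)

[5] N.H. Bshouty. A tight scale-locality bound for partial detection in non-adaptive group testing, arXiv:2608.11858 (2026)

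[6] N.H. Bshouty, T.M. Cheung, G. Harcos, H. Hatami, A. Ostuni. A tight lower bound on non-adaptive group testing estimation, *Discr. Appl. Math.* 366 (2025), 1–15

[7] A. Budhiraja, P. Dupuis, V. Maroulas. Variational representations for continuous time processes, *Ann. Inst. H. Poincaré Probab. Statist.* 47 (2011), 725–747

[8] P. Damaschke, A. Sheikh Muhammad. Competitive group testing and learning hidden vertex covers with minimum adaptivity, *Discr. Math. Algor. Appl.* 2 (2010), 291–311

[9] P. Damaschke, A. Sheikh Muhammad. Bounds for nonadaptive group tests to estimate the amount of defectives, *COCOA 2010*, *LNCS* 6509, 117–130. Numbering refers to the authors' extended version.

[10] J. Lehec. Representation formula for the entropy and functional inequalities, arXiv:1006.3028 (2010)

[11] S. Pettie, D. Wang. Information theoretic limits of cardinality estimation: Fisher meets Shannon, *STOC 2021*, arXiv:2007.08051

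[12] D. Ron, G. Tsur. The power of an example: Hidden set size approximation using group queries and conditional sampling, *ACM Trans. Comput. Theory* 8(4) (2016), 1–19

[13] X. Zhang. Clark–Ocone formula and variational representation for Poisson functionals, *Ann. Probab.* 37 (2009), arXiv:0906.1721
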